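# Identification in the Limit of Categorial Grammars with Unrestricted Word Meanings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each lexical entry of a classical categorial grammar carry a meaning, which may be any closed simply typed λ-term, and let the learner see sentences paired with the normal forms of their meanings. We prove that the $k$-valued grammars of this kind are identifiable in the limit from positive data under either of two provisos: that argument types are bounded in size, or that the syntax contains nothing superfluous for generating the strings. With no proviso, even the rigid grammars are unlearnable. The proof rests on a compactness theorem: every system of higher-order matching equations in finitely many unknowns, of any order, has the same solutions as one of its finite subsystems.

**Key words:** categorial grammar, compactness, finite elasticity, higher-order matching, identification in the limit, typed λ-calculus.

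## 1. Introduction

A child who acquires a language learns what its sentences mean, as well as which strings are sentences. Categorial grammar suits both tasks, since every syntactic step corresponds to the application of one meaning to another. A theory of learning for categorial grammars should therefore say whether word meanings can be acquired along with syntactic types.

For syntax alone, Kanazawa (1996) proved that grammars with at most $k$ types per word are identifiable in the limit in the sense of Gold (1967). He first shows that the structure languages of grammars with one type per word have *finite elasticity*. He then shows that this property survives the hiding of information, as long as each datum has only finitely many analyses. The extension to a Montague-like formalism mentioned in that paper is presented as an outcome of the same method.

We ask what becomes of this theorem when the data are sentence–meaning pairs and word meanings are arbitrary typed λ-terms. One datum may then have infinitely many analyses. A functor can discard its argument, or use it in a way that leaves no trace, as when a function is iterated and then instantiated to the identity. What is invisible in one sentence may become visible in another. Shinohara's (1990) theorem on length-bounded systems does not apply either, since the meaning of a sentence puts no bound on the size of the meanings of its parts.

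Recovering word meanings from sentence meanings is itself a familiar task. Siskind (1996) studied it computationally, and Kanazawa (2001) formulated it in the λ-calculus. Kwiatkowski et al. (2010) induce lexicons by a restricted form of higher-order unification. Angluin and Becerra-Bonache (2008) prove convergence for a class of finite-state meaning functions. We know of no earlier identification theorem that allows arbitrary copying and deletion at all orders.

In this paper we prove such a theorem, and we show that some condition on the syntactic types is unavoidable. The main step is a compactness theorem for higher-order matching. It is an analogue of Ehrenfeucht's conjecture for word equations (Albert and Lawrence 1985, Guba 1986), with unknowns of any order occurring on one side of each equation. Statman's (1982) finite completeness theorem and Stirling's (2009) decidability theorem deal with finitely many equations at a time, using bounds that depend on the right-hand sides. Here the right-hand sides are unbounded.

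The closest technical precursor is the intersection type system of Parys (2019, Section 3). He separates productive from nonproductive arguments, and estimates the size of a normal form by counting constants and duplications. We borrow these ideas, together with his use of closed redexes for subject expansion. What we add is a translation whose types record the exact behavior of each nonproductive argument. This lets us recover the normal form itself and shows that one equation leaves only finitely many behaviors of a given kind.

## 2. Preliminaries

### 2.1. Identification in the Limit

Suppose that grammars name subsets, called languages, of a recursive sample space, and that membership is decidable uniformly in the grammar. A *text* for a language is an infinite sequence listing exactly its elements. A class $\mathcal G$ of grammars is *learnable* if there is an algorithm with the following property: on the initial segments of any text for a language named in $\mathcal G$, its output is eventually one fixed grammar in $\mathcal G$ for that language.

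A class $\mathcal L$ of languages has *finite elasticity* if there are no infinite sequences $s_0,s_1,\ldots$ and $L_0,L_1,\ldots\in\mathcal L$ such that $s_j\in L_n$ for all $j<n$, while $s_n\notin L_n$. Restricting such sequences to an infinite set of indices gives sequences of the same kind.

We use four known facts. For the first three, see Theorem 7, Lemma 64 and Theorem 53 of Kanazawa 1996. The fourth is the standard limit point argument, which goes back to Gold 1967.

THEOREM 1.

(i) (Wright) *An r.e. class of grammars whose class of languages has finite elasticity is learnable.*

(ii) (Kapur) *If $\mathcal L$ has finite elasticity, each $L\in\mathcal L$ has a finite subset $D_L$ such that every member of $\mathcal L$ including $D_L$ includes $L$.*

(iii) (Kanazawa) *If $\mathcal L$ has finite elasticity and $R$ relates each $s$ to finitely many $u$, then the class of languages $\{s\mid \exists u\in L\ Rsu\}$, for $L\in\mathcal L$, has finite elasticity.*

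(iv) *If the languages of $\mathcal G$ include an infinite strictly ascending chain and its union, then $\mathcal G$ is not learnable, even by a noncomputable learner.*

### 2.2. Classical Categorial Grammars

*Types* are built by $/$ and $\backslash$ from *primitive types*, namely a constant $t$ and infinitely many variables. A *grammar* $G$ over a finite alphabet $\Sigma$ is a finite set of pairs $\langle c,A\rangle$ of a symbol and a type. It is *$k$-valued* if no symbol has more than $k$ types, and *rigid* if it is 1-valued. We write $\mathrm{Tp}(G)$ for the set of subtypes of its types and $\mathrm{Var}(G)$ for the variables among them. Grammars differing by a renaming of variables are identified.

Strings receive types by the rules $B/A,\ A\Rightarrow B$ and $A,\ A\backslash B\Rightarrow B$. The premise $A$ is the *argument*, and the other premise is the *functor*. A *parse* is a derivation tree of type $t$. Its *structure* retains the tree, the symbols, and the distinction between functor and argument, but omits the types. The yields of parses form $\mathrm L(G)$, and their structures form $\mathrm{FL}(G)$. A member of $\mathrm{Tp}(G)$ is *useless* if it labels no node of any parse.

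Write $G'\sqsubseteq G$ if some substitution of types for variables maps $G'$ injectively into $G$, leaving the symbols fixed. This implies $\mathrm{FL}(G')\subseteq\mathrm{FL}(G)$.

The *size* of a type or grammar is its number of occurrences of primitive types. If $G'\sqsubseteq G$, then $G'$ is no larger than $G$. If the sizes are equal, the substitution maps $G'$ onto $G$ and sends variables to primitive types, so either $G'=G$ or $G'$ has more variables than $G$. In particular, $\sqsubseteq$ is a partial order.

The next facts come from Propositions 31, 51 and 41 and Lemma 49 of Kanazawa 1996. The first is due to Buszkowski and Penn (1990).

THEOREM 2. *Let all grammars be rigid and over a finite alphabet $\Upsilon$.*

(i) *One can decide whether a finite set $D$ of structures is included in some $\mathrm{FL}(G)$. If it is, one can compute a grammar $\mathrm{RG}(D)$ such that, for all $G$, $D\subseteq\mathrm{FL}(G)$ iff $\mathrm{RG}(D)\sqsubseteq G$.*

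(ii) *If $\mathrm{FL}(G_0)\subsetneq\cdots\subsetneq\mathrm{FL}(G_n)$, then $n\le|\Upsilon|$.*

(iii) *For every $G$ there is a $G'\sqsubseteq G$ without useless types such that $\mathrm{FL}(G')=\mathrm{FL}(G)$.*

(iv) *Put $d(G)=|\mathrm{dom}(G)|-|\mathrm{Var}(G)|$. If $G'\sqsubseteq G$, $G'\ne G$, and neither has useless types, then $d(G')<d(G)$.*

Our two provisos on syntax are the following.

DEFINITION 3. The *rank* of $G$ is the least $m\ge1$ such that $A$ has size at most $m$ whenever $B/A$ or $A\backslash B$ belongs to $\mathrm{Tp}(G)$. A grammar $G$ is *tight* if $G'\sqsubseteq G$ and $\mathrm L(G')=\mathrm L(G)$ imply $G'=G$.

A bound on rank does not limit the number of arguments a word takes. Tightness excludes no string language:

PROPOSITION 4. *The string language of any $k$-valued grammar is generated by a tight $k$-valued grammar. The set of tight grammars is r.e.*

*Proof.* Among the smallest $k$-valued grammars for the language, take one with the most variables. It is tight by the remarks on size.

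Given $G$, we can list the finitely many $G'\sqsubseteq G$ other than $G$. Then $G$ is tight iff each of them misses some string of $\mathrm L(G)$, and this is semidecidable. ∎

### 2.3. Interpreted Grammars

To avoid confusion, we call the simple types of the λ-calculus *sorts*. Fix finitely many base sorts and a recursive set of sorted constants. There may be infinitely many constants, of any sorts. Every term is βη-equal to a unique long normal form.

Fix also a finite set $\mathcal B$ of sorts and a member $\tau$ of it. A *sort assignment* $h$ maps primitive types into $\mathcal B$, with $h(t)=\tau$. It is extended by
$$h(B/A)=h(A\backslash B)=h(A)\to h(B).$$
The members of $\mathcal B$ may be complex. For instance, a primitive type may denote generalized quantifiers.

DEFINITION 5. An *interpreted grammar* $H$ is a finite set of *entries* $\langle c,A,M\rangle$, together with a sort assignment $h$ for the primitive types involved, such that each $M$ is a closed term of sort $h(A)$. It is *$k$-valued* if no symbol has more than $k$ entries, and *rigid* if it is 1-valued.

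Its *syntax* $H^\circ$ is obtained by dropping the terms. Rank, tightness and useless types refer to $H^\circ$.

Given a parse and a suitable entry at each leaf, apply the term of the functor to the term of the argument at every internal node. The long normal form of the result is a *meaning* of the yield. We put
$$\mathrm{ML}(H)=\{\langle s,N\rangle\mid N\text{ is a meaning of }s\text{ in }H\}.$$

Interpreted grammars are to be learned from texts for $\mathrm{ML}(H)$. Membership in $\mathrm{ML}(H)$ is decidable by parsing and normalization.

EXAMPLE 6. Take constants $m:e$, $\mathit{mother}:e\to e$ and $\mathit{swim}:e\to\tau$, and let $h(x)=e$. For every $n$, the entries
$$\langle\mathbf{mary},\ x,\ \mathit{mother}^n\,m\rangle,\qquad \langle\mathbf{swims},\ x\backslash t,\ \lambda z.\,\mathit{swim}\ m\rangle$$
generate $\langle\mathbf{mary\ swims},\mathit{swim}\ m\rangle$. Thus a datum can have infinitely many analyses even when its parse is known.

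THEOREM 7 (Main Theorem). *Fix $\Sigma$ and $k\geq 1$.*

(i) *For each $m$, the class of $k$-valued interpreted grammars of rank at most $m$ is learnable, and its class of languages has finite elasticity.*

(ii) *The class of tight $k$-valued interpreted grammars is learnable.*

If all sentences are given the same meaning, part (ii) and Proposition 4 give back the learnability of the $k$-valued string languages.

## 3. A Theorem on Higher-Order Matching

Fix unknowns $z_1,\ldots,z_r$ of sorts $\alpha_1,\ldots,\alpha_r$. A *matching equation* has the form
$$Yz_1\ldots z_r=N,$$
where $Y$ and $N$ are closed. The common sort of the two sides may vary from one equation to another. A *solution* is a tuple $\vec X$ of closed terms with $Y\vec X=_{\beta\eta}N$.

THEOREM 8 (Compactness Theorem). *Every set of matching equations in $z_1,\ldots,z_r$ has a finite subset with the same solutions.*

A *ladder* consists of equations $e_0,e_1,\ldots$ and tuples $\vec X^0,\vec X^1,\ldots$ such that $\vec X^n$ solves $e_j$ for all $j<n$ but does not solve $e_n$. The equations of a ladder would violate the theorem. Conversely, from any set violating the theorem one can choose a ladder inductively. So the theorem says exactly that there is no ladder.

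### 3.1. Reduction to Trees

The *tree calculus* has one base sort $o$ and six constants:
$$\mathsf 0:o,\qquad \mathsf s,\mathsf{var},\mathsf{con},\mathsf{lam}:o\to o,\qquad \mathsf{app}:o\to o\to o.$$
A closed β-normal term of sort $o$ is built from constants by application, and is called a *tree*. On closed terms of sort $o$, β-equality and βη-equality therefore coincide.

The following reduction is an instance of normalization by evaluation (Berger and Schwichtenberg 1991).

LEMMA 9. *If there is a ladder, there is one in the tree calculus whose right-hand sides are trees.*

*Proof.* Let $\alpha^*$ result from $\alpha$ by replacing each base sort by $o\to o$. Define closed terms ${\downarrow_\alpha}:\alpha^*\to o\to o$ and ${\uparrow_\alpha}:(o\to o)\to\alpha^*$. Both are the identity when $\alpha$ is a base sort, and
$$\begin{aligned}
{\downarrow_{\alpha\to\beta}}&=\lambda Fn.\ \mathsf{lam}\big({\downarrow_\beta}\,(F({\uparrow_\alpha}(\lambda n'.\,\mathsf{var}\,n)))\,(\mathsf s\,n)\big),\\
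{\uparrow_{\alpha\to\beta}}&=\lambda gv.\ {\uparrow_\beta}\big(\lambda n.\ \mathsf{app}\,(g\,n)\,({\downarrow_\alpha}\,v\,n)\big).
\end{aligned}$$

Write $\bar\imath$ for $\mathsf s^i\mathsf 0$. Obtain $M^*$ from $M$ by starring the sorts of its variables and replacing the $i$-th constant by ${\uparrow}(\lambda n.\,\mathsf{con}\,\bar\imath)$, at the appropriate sort. This operation commutes with application and preserves βη-equality.

For a long normal form $M$ with free variables among $x_0,\ldots,x_{l-1}$, define a tree $[M]_l$ by
$$\begin{aligned}
[\lambda x_l.M]_l&=\mathsf{lam}\,[M]_{l+1},\\
[x_iM_1\ldots M_q]_l&=\mathsf{app}(\ldots\mathsf{app}(\mathsf{var}\,\bar\imath,[M_1]_l)\ldots,[M_q]_l).
\end{aligned}$$
Use $\mathsf{con}$ in place of $\mathsf{var}$ when the head is the $i$-th constant. A closed long normal form of a given sort is determined by its tree.

Let $\theta_l$ substitute ${\uparrow}(\lambda n.\,\mathsf{var}\,\bar\imath)$ for each $x_i$ with $i<l$. Induction on $M$ gives
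$${\downarrow}\,(M^*\theta_l)\,\bar l=_\beta[M]_l.$$
For an abstraction, unfold $\downarrow$ once. For a head with $q$ arguments, unfold $\uparrow$ $q$ times.

Hence, for $N$ in long normal form, $Y\vec X=_{\beta\eta}N$ iff
$$\big(\lambda\vec z.\ {\downarrow}\,(Y^*\vec z\,)\,\mathsf 0\big)\,\vec X^*=_\beta[N]_0.$$
This transforms the given ladder into one with unknowns of the fixed sorts $\alpha_i^*$. ∎

For the rest of Section 3 we work in the tree calculus.

### 3.2. Lean Terms

In a *λI-term*, every λ binds at least one variable occurrence. This alone does not keep solutions small: every positive Church numeral solves $z\,(\lambda y.y)\,\mathsf 0=\mathsf 0$. We also have to exclude arguments like $\lambda y.y$.

DEFINITION 10. The *weight* $\|P\|$ of a λI-term is its number of leaves (occurrences of variables and constants) minus its number of λ's. A λI-term is *lean* if $\|Q\|>0$ for each of its subterms of the form $PQ$.

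Weight is additive over application. It equals the number of occurrences of constants and free variables, plus a contribution $j-1$ for each λ binding $j$ occurrences. It is therefore nonnegative. It is zero exactly when the term is closed, has no constants, and uses each bound variable once.

LEMMA 11. *If $P$ is lean and $P\to_\beta P'$, then $P'$ is lean and $\|P'\|\ge\|P\|$. If $\|P\|=0$, then $\|P'\|=0$.*

*Proof.* Reduction preserves λI-terms. Let the contracted redex be $(\lambda x.M)Q$, where $x$ has $j\ge1$ occurrences in $M$. The weight changes by
$$(j-1)(\|Q\|-1).$$
This is nonnegative because $P$ is lean. If $\|P\|=0$, then $j=1$.

An argument in $P'$ is of one of three kinds. It may be a copy of an argument in $P$. It may result from an argument in $P$ by contracting the redex. Or it may be $B[Q/x]$ for an argument $B$ in $M$, in which case its weight is at least $\|B\|$, since $\|Q\|\geq1$. In each case its weight is positive. ∎

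LEMMA 12. *For each $\alpha$ and $n$, there are finitely many closed β-normal λI-terms of sort $\alpha$ and weight at most $n$.*

*Proof.* Measure a sort by its number of occurrences of $o$, and let $s$ be the size of $\alpha$. Constants take only arguments of sort $o$. So in such a term, each maximal block of λ's begins either the whole term or an argument of an occurrence of a variable $y$. The variables it binds have sorts that are proper subsorts of $\alpha$ or of the sort of $y$, respectively. It follows that all variables have proper subsorts of $\alpha$ as their sorts. The initial block has at most $s$ binders, and each variable occurrence accounts for at most $s$ more.

Let $l_j$ and $v_j$ count the binders and the occurrences of variables whose sort has size at least $j$. Then
$$v_s=0,\qquad l_j\le s(1+v_{j+1}),\qquad v_j\le l_j+n.$$
Downward induction bounds $v_1$ and $l_1$. There are also at most $n$ occurrences of constants. Thus the term has bounded length, and its constants and the sorts of its variables come from fixed finite sets. ∎

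Together, these lemmas show that a lean application with a prescribed normal form admits only finitely many normal arguments of given sorts. We now translate arbitrary terms into lean ones.

### 3.3. Translation into Lean Terms

A term will have several translations, depending on how it is used. An unused argument is dropped. An argument whose translation has weight zero is built into the function. An argument used in several ways is passed in several translations.

For lean $P$, let $\mathrm{tag}(P)$ be the β-normal form of $P$ if $\|P\|=0$, and the symbol $\star$ otherwise.

DEFINITION 13. By induction on $\alpha$, we define the *modes* of $\alpha$, a sort $|\rho|$ for each mode $\rho$, and the *demands* on $\alpha$.

- The only mode of $o$ is $o$, and $|o|=o$.
- A demand on $\alpha$ is a pair $(\rho,K)$, where $\rho$ is a mode of $\alpha$ and $K$ is either $\star$ or a lean β-normal term of sort $|\rho|$ and weight zero. The demand is *starred* in the first case.
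- A mode of $\alpha\to\beta$ is an expression $S\Rightarrow\rho$, where $S$ is a set of demands on $\alpha$ and $\rho$ is a mode of $\beta$. If $(\pi_1,\star),\ldots,(\pi_p,\star)$ are the starred members of $S$, in a fixed order, then
$$|S\Rightarrow\rho|=|\pi_1|\to\cdots\to|\pi_p|\to|\rho|.$$

By Lemma 12 with $n=0$, *every sort has finitely many modes and demands*.

An *environment* $\Gamma$ assigns to each variable a set of demands on its sort. It is omitted when all these sets are empty. For each variable $x$ and mode $\rho$ of its sort, take a new variable $x_\rho$ of sort $|\rho|$.

DEFINITION 14. The relation $\Gamma\vdash M\leadsto P:\rho$, read "$P$ translates $M$ in mode $\rho$", is generated by the following rules. In the last two, $\delta_i=(\pi_i,\star)$, for $1\le i\le p$, are the starred members of $S$.

**(C)** If $f$ is a constant of arity $q$, then $\Gamma\vdash f\leadsto f:\{(o,\star)\}\Rightarrow\cdots\Rightarrow\{(o,\star)\}\Rightarrow o$, with $q$ arrows.

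**(V)** If $(\rho,\star)\in\Gamma(x)$, then $\Gamma\vdash x\leadsto x_\rho:\rho$. If $(\rho,K)\in\Gamma(x)$ and $K\ne\star$, then $\Gamma\vdash x\leadsto K:\rho$.

**(L)** If $\Gamma[x:=S]\vdash M\leadsto P:\rho$ and every $x_{\pi_i}$ occurs free in $P$, then
$$\Gamma\vdash\lambda x.M\leadsto\lambda x_{\pi_1}\ldots x_{\pi_p}.P:S\Rightarrow\rho.$$

**(A)** Suppose $\Gamma\vdash M\leadsto P:S\Rightarrow\rho$. Suppose also that for every $\delta=(\pi,K)\in S$ we have $\Gamma\vdash N\leadsto Q_\delta:\pi$, with $Q_\delta$ lean and $\mathrm{tag}(Q_\delta)=K$. Then
$$\Gamma\vdash MN\leadsto PQ_{\delta_1}\ldots Q_{\delta_p}:\rho.$$

A closed term *meets* the demand $(\pi,K)$ if it has a translation in mode $\pi$ with tag $K$.

Induction on derivations gives three elementary properties.

1. A translation in mode $\rho$ is a lean term of sort $|\rho|$.
2. Its free variables have the form $x_\pi$, where $x$ is free in the source term and $(\pi,\star)\in\Gamma(x)$.
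3. Derivability depends only on the sets $\Gamma(x)$ for $x$ free in the source term, and persists when these sets are enlarged.

EXAMPLE 15. Let $\rho=\{(o,\star)\}\Rightarrow o$ and $I=\lambda y.y$, and consider the numeral $\lambda fz.f^nz$ with $n\ge1$.

- In mode $\{(\rho,\star)\}\Rightarrow\rho$ it translates to itself, with weight $n-1$.
- In mode $\{(\rho,I)\}\Rightarrow\rho$ it translates to $\lambda z.I(\ldots(Iz))$, whose tag is $I$.
- In mode $\{(\emptyset\Rightarrow o,\star)\}\Rightarrow\emptyset\Rightarrow o$, where $f$ ignores its argument, it translates to $I$.

The number $n$ disappears from the normal form in the two modes where it cannot be observed.

LEMMA 16. *If $M$ is closed and $\vdash M\leadsto P:o$, then $M=_\beta P$.*

*Proof.* For each mode $\rho$ of $\alpha$, define a relation $\sim_\rho$ between closed terms of sorts $\alpha$ and $|\rho|$. Let $\sim_o$ be β-equality. With the notation of Definition 14, let $M\sim_{S\Rightarrow\rho}P$ mean that
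$$MN\sim_\rho PQ_1\ldots Q_p$$
whenever $N\sim_{\pi_i}Q_i$ for all $i$, and $N\sim_\pi K$ for all unstarred $(\pi,K)\in S$. These relations are invariant under β-equality on either side.

Say that substitutions $\theta,\theta'$ of closed terms for variables *fit* $\Gamma$ if $\theta(x)\sim_\pi\theta'(x_\pi)$ for all $(\pi,\star)\in\Gamma(x)$, and $\theta(x)\sim_\pi K$ for all unstarred $(\pi,K)\in\Gamma(x)$. We show by induction that $\Gamma\vdash M\leadsto P:\rho$ implies $M\theta\sim_\rho P\theta'$ for all such substitutions.

Rules (C) and (V) are immediate. For (L), take $N,Q_1,\ldots,Q_p$ as in the definition of $\sim_{S\Rightarrow\rho}$. Update $\theta$ by $x:=N$ and $\theta'$ by $x_{\pi_i}:=Q_i$. The results fit $\Gamma[x:=S]$, so the induction hypothesis and β-invariance apply.

For (A), the induction hypothesis gives $N\theta\sim_\pi Q_\delta\theta'$ for each $\delta=(\pi,K)\in S$. If $\delta$ is unstarred, $Q_\delta$ is closed and β-equal to $K$, so $N\theta\sim_\pi K$. The conclusion now follows from $M\theta\sim_{S\Rightarrow\rho}P\theta'$. ∎

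LEMMA 17. *Let $(\lambda x.M)N$ be closed. If $M[N/x]$ has a translation in mode $\rho$, so does $(\lambda x.M)N$.*

*Proof.* We may assume that $x$ is not bound in $M$. For lean terms $P$ and $\tilde P$, call $P$ an *instance* of $\tilde P$ if it arises from $\tilde P$ by the following simultaneous replacements:

- each occurrence of a variable $x_\pi$ is replaced by a closed lean term of positive weight, which may depend on the occurrence;
- some disjoint subterms of weight zero are replaced by β-equal lean terms of weight zero.

Then $P$ and $\tilde P$ have the same free variables, apart from the $x_\pi$. They also have the same tag. Indeed, if some $x_\pi$ occurs, then $\|P\|\ge\|\tilde P\|>0$. Otherwise the two terms are β-equal and have equal weight.

We prove the following by induction on a term $M$, now allowing other free variables. If $\Gamma\vdash M[N/x]\leadsto P:\rho$, then there are $S$ and $\tilde P$ such that

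(a) $\Gamma[x:=S]\vdash M\leadsto\tilde P:\rho$;

(b) $N$ meets every demand in $S$;

(c) $x_\pi$ occurs in $\tilde P$ whenever $(\pi,\star)\in S$;

(d) $P$ is an instance of $\tilde P$.

CASE 1. $M=x$. Since $N$ is closed, $P$ is closed and $\vdash N\leadsto P:\rho$. Take $S=\{(\rho,\mathrm{tag}(P))\}$. Let $\tilde P$ be $x_\rho$ if the tag is $\star$, and the tag itself otherwise.

CASE 2. $M$ is a constant or another variable. Take $S=\emptyset$ and $\tilde P=P$.

CASE 3. $M$ is an abstraction. The last rule is (L). Apply the induction hypothesis to its premise. By (d), the condition on free variables still holds, so (L) can be applied again. Properties (b)–(d) are inherited.

CASE 4. $M$ is an application. The last rule is (A). The induction hypothesis gives $S_0,\tilde P_0$ for the function premise, and $S_\delta,\tilde Q_\delta$ for each argument premise. Let $S$ be the union of these sets, and enlarge all the environments to $\Gamma[x:=S]$. The tags are unchanged by (d), so (A) applies again. This gives (a), (b) and (d).

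For (c), observe that only the $\tilde Q_\delta$ with unstarred $\delta$ are omitted from $\tilde P$. These have weight zero and so are closed. By the induction hypothesis (c), the corresponding $S_\delta$ contain no starred demands.

This completes the induction. By (a) and (c), rule (L) translates $\lambda x.M$ in mode $S\Rightarrow\rho$. By (b), rule (A) then translates $(\lambda x.M)N$ in mode $\rho$. ∎

LEMMA 18. *Every closed term of sort $o$ has a translation in mode $o$.*

*Proof.* We use induction on the length of the longest β-reduction from the term, with a secondary induction on its length.

Suppose the term is $fM_1\ldots M_q$ with $f$ a constant. Each $M_i$ has a translation $P_i$. By Lemma 16, $P_i$ reduces to a tree, so it contains a constant and has tag $\star$. Apply (C) and (A).

Otherwise the term is $(\lambda x.M)NM_1\ldots M_q$. By the induction hypothesis, $M[N/x]M_1\ldots M_q$ has a translation. Its derivation ends with $q$ uses of (A), starting from a translation of $M[N/x]$ in some mode $\rho$. Lemma 17 supplies a translation of $(\lambda x.M)N$ in mode $\rho$. Rule (A) places no condition on the translated function other than its mode, so the same $q$ steps apply. ∎

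### 3.4. Proof of the Compactness Theorem

Suppose there is a ladder, with equations $Y_j\vec z=N_j$ and tuples $\vec X^n=(X_1^n,\ldots,X_r^n)$. By Lemma 9, we may assume that it is in the tree calculus and that each $N_j$ is a tree.

There are finitely many modes and demands of each sort. After passing to an infinite set of indices and renumbering, we may therefore assume that

- all the $Y_j$ have translations in the same modes;
- for each $i$, all the $X_i^n$ meet the same demands.

By Lemma 18, $Y_0\vec X^0$ has a translation. Its derivation ends with $r$ uses of (A). Hence $Y_0$ has a translation in some mode
$$\rho=S_1\Rightarrow\cdots\Rightarrow S_r\Rightarrow o,$$
and each $X_i^0$ meets all demands in $S_i$.

For each $j$, choose a translation $P_j$ of $Y_j$ in mode $\rho$. For each $n$ and $i$, choose translations of $X_i^n$ witnessing that it meets the demands in $S_i$. Let $\vec Z^n$ list, in order, the β-normal forms of those chosen for the starred demands of $S_1,\ldots,S_r$. The length of this list and the sorts of its members do not depend on $n$. Rule (A) and Lemma 16 give
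$$Y_j\vec X^n=_\beta P_j\vec Z^n\qquad\text{for all }j,n.\tag{1}$$

By Lemma 11, the members of $\vec Z^n$ are lean and have positive weight. Thus $P_0\vec Z^n$ is lean. For $n\ge1$ its normal form is $N_0$, so Lemma 11 gives
$$\|P_0\vec Z^n\|\le\|N_0\|.$$
Every member of $\vec Z^n$ therefore has weight at most $\|N_0\|$. By Lemma 12, there are $1\le n<n'$ with $\vec Z^n=\vec Z^{n'}$. Now (1) yields
$$Y_n\vec X^n=_\beta P_n\vec Z^n=P_n\vec Z^{n'}=_\beta Y_n\vec X^{n'}=_\beta N_n.$$
So $\vec X^n$ solves the $n$-th equation, contrary to the definition of a ladder. ∎

## 4. Finite Elasticity of the Interpreted Languages

As in Kanazawa's proof, we first treat rigid grammars with visible structure. Let $\Upsilon$ consist of $k$ subscripted copies of each symbol of $\Sigma$. For a rigid interpreted grammar $H$ over $\Upsilon$, let $\mathrm{FML}(H)$ consist of the pairs $\langle T,N\rangle$ such that $T$ is the structure of a parse with meaning $N$. In a rigid grammar, a structure has at most one parse.

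LEMMA 19. *The class of languages $\mathrm{FML}(H)$, for rigid $H$ over $\Upsilon$ of rank at most $m$, has finite elasticity.*

*Proof.* Suppose that $\langle T_n,N_n\rangle$ and $H_n$ witness the contrary. Let $c_1,\ldots,c_r$ be all the symbols occurring in the $T_n$. We may delete the entries for other symbols from every $H_n$. Choose $n_0$ so that each $c_i$ occurs in one of $T_0,\ldots,T_{n_0}$, and let $\ell$ bound the number of leaves of these structures.

For $n>n_0$, the grammar $H_n$ parses these structures. Start at a leaf $c_i$ and move upward for as long as the current node is a functor. This takes fewer than $\ell$ steps, and each step removes an argument type of size at most $m$. The last node is the root or an argument, so its type also has size at most $m$. Thus the type of $c_i$ in $H_n$ has size at most $\ell m$.

Since $\mathcal B$ is finite, only finitely many syntaxes and sort assignments occur, up to renaming. Pass to an infinite set of indices on which they are constant, say $G$ and $h$, and renumber. Each $T_j$ lies in $\mathrm{FL}(G)$, because $H_{j+1}$ parses it.

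Read $T_j$ as an applicative term, with a variable $z_i$ for each occurrence of $c_i$, and let $Y_j$ be its abstraction over $z_1,\ldots,z_r$. The sorts of these variables are fixed by $G$ and $h$. Let $X_i^n$ be the term that $H_n$ assigns to $c_i$. Then
$$\langle T_j,N_j\rangle\in\mathrm{FML}(H_n)\quad\text{iff}\quad Y_j\vec X^n=_{\beta\eta}N_j.$$
We have obtained a ladder, contradicting Theorem 8. ∎

Call a structure over $\Upsilon$ an *analysis* of $s\in\Sigma^+$ if its yield becomes $s$ when the subscripts are erased. Each string has finitely many analyses.

THEOREM 20. *The class of languages $\mathrm{ML}(H)$, for $k$-valued $H$ over $\Sigma$ of rank at most $m$, has finite elasticity.*

*Proof.* Distribute the entries of each symbol over its copies. This gives a rigid interpreted grammar $\hat H$ over $\Upsilon$ of the same rank. We have $\langle s,N\rangle\in\mathrm{ML}(H)$ iff $\langle T,N\rangle\in\mathrm{FML}(\hat H)$ for some analysis $T$ of $s$. Apply Lemma 19 and Theorem 1(iii). ∎

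With Theorem 1(i), this proves part (i) of the Main Theorem.

## 5. A Learning Algorithm for Tight Grammars

For part (ii), the learner is given no bound on the rank. It finds one in the limit by looking at the strings alone.

### 5.1. Bounding the Rank

Let $D$ be a finite set of structures over $\Upsilon$ for which $\mathrm{RG}(D)$ exists. Write $G_D$ for the grammar over $\Sigma$ obtained from $\mathrm{RG}(D)$ by erasing the subscripts. A string is in $\mathrm L(G_D)$ iff one of its analyses is in $\mathrm{FL}(\mathrm{RG}(D))$.

Given strings $s_0,s_1,\ldots$, put $\mathcal F_0=\{\emptyset\}$. Obtain $\mathcal F_{i+1}$ by treating each $D\in\mathcal F_i$ as follows.

- If $s_i\in\mathrm L(G_D)$, keep $D$.
- Otherwise, replace $D$ by all sets $D\cup\{T\}$ such that $T$ is an analysis of $s_i$ and $\mathrm{RG}(D\cup\{T\})$ exists.

Let $m_i$ be the largest rank of a grammar $G_D$ with $D\in\mathcal F_{i+1}$, or $1$ if there is none. This procedure is an incremental variant of the one in Section 5 of Kanazawa 1996.

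LEMMA 21. *If $s_0,s_1,\ldots$ is a text for $\mathrm L(G)$, where $G$ is tight and $k$-valued, then $m_i$ converges to a number no smaller than the rank of $G$.*

*Proof.* By Theorem 2(i), each replacement strictly enlarges $\mathrm{FL}(\mathrm{RG}(D))$. By Theorem 2(ii), every $D$ produced has at most $|\Upsilon|$ elements. Sets of size $j+1$ are introduced only when a set of size $j$ is removed, and finitely many at a time. By induction on $j$, there are finitely many changes altogether. Let $\mathcal F$ be the final value of $\mathcal F_i$.

Let $\hat G$ be a rigid grammar over $\Upsilon$ obtained by giving each type of a symbol to exactly one of its copies. Every $s_i$ has an analysis in $\mathrm{FL}(\hat G)$. By induction, each $\mathcal F_i$ therefore contains a subset of $\mathrm{FL}(\hat G)$. Take such a set $D\in\mathcal F$.

Then $\mathrm{RG}(D)\sqsubseteq\hat G$. Distinct copies of a symbol have distinct types in $\hat G$, so $G_D\sqsubseteq G$. Moreover, every member of $\mathcal F_{i+1}$ gives a grammar generating $s_0,\ldots,s_i$, so $\mathrm L(G)\subseteq\mathrm L(G_D)$. The two languages are thus equal, and tightness gives $G_D=G$. ∎

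### 5.2. The General Case

By Proposition 4, there is an effective enumeration $H_0,H_1,\ldots$ of the tight $k$-valued interpreted grammars over $\Sigma$. Let $\mathfrak S_i$ contain the first $i$ pairs in a fixed effective enumeration of the sample space.

ALGORITHM.

- **input:** pairs $\langle s_0,N_0\rangle,\ldots,\langle s_i,N_i\rangle$.
- **output:** a tight $k$-valued interpreted grammar.

Step 1. Compute $m_i$ from $s_0,\ldots,s_i$.

Step 2. Call $j\le i$ a *candidate* if $H_j$ has rank at most $m_i$ and generates all the input pairs.

Step 3. Output $H_j$ for the least candidate $j$ such that $\mathrm{ML}(H_j)\cap\mathfrak S_i$ is minimal under inclusion among the candidates. If there is no candidate, output $H_0$.

THEOREM 22. *The algorithm learns the class of tight $k$-valued interpreted grammars.*

*Proof.* Consider a text for $L=\mathrm{ML}(H)$, with $H$ in the class. Its strings form a text for $\mathrm L(H^\circ)$. By Lemma 21, $m_i$ converges to some $m$ that bounds the rank of $H$. Let $j_0$ be the least index of a grammar of rank at most $m$ with language $L$.

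By Theorems 20 and 1(ii), for all large $i$ the language of every candidate includes $L$. Also, $j_0$ is a candidate for all large $i$, so it eventually always passes the minimality test.

If $j<j_0$, the rank of $H_j$ is at most $m$, and $L\subseteq\mathrm{ML}(H_j)$, then this inclusion is proper. A witness eventually belongs to $\mathfrak S_i$, and from then on $j$ fails the test. Hence the output converges to $H_{j_0}$. ∎

This completes the proof of the Main Theorem.

### 5.3. The Case $k=1$

For rigid grammars, tightness follows from a familiar condition. The proof uses the count invariants of van Benthem (1986).

PROPOSITION 23. *A rigid grammar without useless types is tight.*

*Proof.* We first show that, for such a grammar $G$, the number $d(G)$ is determined by $\mathrm L(G)$. Every type in $\mathrm{Tp}(G)$ is the type of some string, and any string of that type can be inserted at a suitable node of a parse. In particular, $\mathrm{dom}(G)$ is the set of symbols occurring in $\mathrm L(G)$.

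Let $W$ be the vector space of functions $f:\mathrm{dom}(G)\to\mathbb Q$ whose additive extension to strings vanishes on $\mathrm L(G)$. It suffices to show that $\dim W=|\mathrm{Var}(G)|$.

Extend any $g:\mathrm{Var}(G)\to\mathbb Q$ by
$$g(t)=0,\qquad g(B/A)=g(A\backslash B)=g(B)-g(A),\tag{2}$$
and let $f_g(c)$ be the value of $g$ on the type of $c$. By induction, $f_g(w)=g(A)$ for every string $w$ of type $A$. Thus $g\mapsto f_g$ is an injective linear map into $W$.

Conversely, let $f\in W$. Two strings of a type $A\in\mathrm{Tp}(G)$ are interchangeable in some sentence, so $f$ has the same value $g(A)$ on both. Concatenating a functor string with an argument string shows that these values satisfy (2). Hence $f=f_g$, and the map is onto.

Now suppose $G'\sqsubseteq G$ and $\mathrm L(G')=\mathrm L(G)$. Then $G'$ is rigid. Theorem 2(iii) gives $G''\sqsubseteq G'$ with the same language and no useless types. Since $d(G'')=d(G)$, Theorem 2(iv) gives $G''=G$. Therefore $G'=G$. ∎

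COROLLARY 24. *The class of rigid interpreted grammars over $\Sigma$ without useless types is learnable.*

## 6. Discussion: The Role of the Provisos

Superfluous parts of a type do no harm when only strings are learned. Once types carry meanings, those parts can store the state of an arbitrary finite automaton. As a result, Corollary 24 fails if we admit either useless types or a second entry per word.

THEOREM 25. *Suppose that $|\Sigma|\ge7$ and that there are two constants $\mathit{yes}$ and $\mathit{no}$ of sort $\tau$. Neither of the following classes is learnable, even by a noncomputable learner:*

(i) *the rigid interpreted grammars;*

(ii) *the 2-valued interpreted grammars without useless types.*

*Proof.* (i) Let $R\subseteq\{\mathtt a,\mathtt b\}^*$ be accepted by a complete deterministic automaton with states $1,\ldots,q$ and initial state $1$. Write $i\cdot\mathtt a$ and $i\cdot\mathtt b$ for its transitions. Let $N_i$ be $\mathit{yes}$ if state $i$ is accepting, and $\mathit{no}$ otherwise.

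Put $C=(\ldots(x/x)/\ldots)/x$, with $q$ slashes, and $h(x)=\tau$. The grammar $H_R$ has these entries:

| Symbol | Type | Term |
|---|---|---|
| $\mathtt a$ | $C/C$ | $\lambda vy_1\ldots y_q.\ v\,y_{1\cdot\mathtt a}\ldots y_{q\cdot\mathtt a}$ |
| $\mathtt b$ | $C\backslash C$ | $\lambda vy_1\ldots y_q.\ v\,y_{1\cdot\mathtt b}\ldots y_{q\cdot\mathtt b}$ |
| $\mathtt c$ | $C$ | $\lambda y_1\ldots y_q.\ y_1$ |
| $\mathtt d$ | $t/C$ | $\lambda v.\ vN_1\ldots N_q$ |

A phrase of type $C$ is built from $\mathtt c$ by attaching $\mathtt a$'s on the left and $\mathtt b$'s on the right. The order of attachment is a word $w\in\{\mathtt a,\mathtt b\}^*$, and the phrase denotes the projection indexed by the state reached on $w$. A parse consists of $\mathtt d$ followed by such a phrase. Its meaning is $\mathit{yes}$ if $w\in R$, and $\mathit{no}$ otherwise.

Take $R_n=\{\mathtt a^i\mathtt b\mid1\le i\le n\}$ and $R_\infty=\mathtt a^+\mathtt b$. No word $\mathtt b^j\mathtt a^i$ belongs to any of these sets. Therefore
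$$\mathrm{ML}(H_{R_n})=\{\langle\mathtt{da}^i\mathtt{cb}^j,\mathit{no}\rangle\mid i,j\ge0\}\cup\{\langle\mathtt{da}^i\mathtt{cb},\mathit{yes}\rangle\mid1\le i\le n\}.$$
These languages form a strictly ascending chain with union $\mathrm{ML}(H_{R_\infty})$. Apply Theorem 1(iv).

(ii) Take a new variable $u$ with $h(u)=\tau$, and add the following entries to each $H_R$:

| Symbol | Type | Term |
|---|---|---|
| each of $\mathtt a,\mathtt b,\mathtt c,\mathtt e$ | $u/u$ | $\lambda v.v$ |
| $\mathtt e$ | $x$ | $\mathit{no}$ |
| $\mathtt f$ | $t/u$ | $\lambda v.\mathit{no}$ |
| $\mathtt f$ | $(t/u)/x$ | $\lambda v'v.\mathit{no}$ |
| $\mathtt g$ | $u$ | $\mathit{no}$ |

The resulting grammar is 2-valued. It has no useless type, as the parses of $\mathtt{dacb}$, $\mathtt{fag}$ and $\mathtt{fce}^q\mathtt g$ show.

The phrases of type $C$ are unchanged, and phrases of type $x$ contain only $\mathtt a,\mathtt b,\mathtt c,\mathtt e$. So the new pairs are exactly the $\langle\mathtt fw\mathtt g,\mathit{no}\rangle$ with $w\in\{\mathtt a,\mathtt b,\mathtt c,\mathtt e\}^*$. This set does not depend on $R$, and Theorem 1(iv) applies again. ∎

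Kanazawa (1996, Section 6) observes that all categorial grammars become learnable if each word in the data is marked to show which of its entries is being used. This carries over to meanings. Marking turns any interpreted grammar without useless types into a rigid one without useless types, over the finite alphabet that appears in its texts. Our algorithm is uniform in the alphabet, so it can be rerun whenever a new marked symbol appears. By Corollary 24, all interpreted grammars without useless types are learnable from marked sentences and their meanings, with no bound on ambiguity or rank.

Our results give no bound on the time or data needed for convergence, and they compare meanings by βη-equality rather than logical equivalence. The proof of Theorem 8 also depends on the right-hand sides being free of unknowns, since one of them supplies the bound on weight. We do not know whether compactness holds at all orders when unknowns may occur on both sides.
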